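\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ext}{\operatorname{Ext}}

\title{Trace Estimation with No Random Bits via\\
Explicit Restricted Isometries for Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the sketched trace estimator $\tr(\Pi A\Pi^\top)$ on a tensor
product space can be made deterministic. A fixed $\Pi$ is accurate on all sums of
Kronecker products of positive semidefinite matrices exactly when it is a
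restricted isometry on rank-one matrices. For $n\times N$ matrices of rank $r$, a
random $\Pi$ with $O(r(n+N))$ rows is a restricted isometry. The explicit
constructions known to us, even for $r=1$, save only a logarithmic factor over the
trivial $nN$ rows.

For every $\varepsilon>0$, all large $n$, all $r\le n$ and all
$N\ge n^{C(\varepsilon)}$, we construct in deterministic polynomial time a rank-$r$
restricted isometry with at most $rNn^{\varepsilon}$ rows and polynomially small
distortion. At least $rN$ rows are necessary. For square $d\times d$ matrices we
obtain $rd^{2-c}$ rows for an absolute constant $c>0$. Composing these maps along a
tree gives a deterministic Recursive TensorSketch for tensor trains of order $p$,
whose size is subexponential in $p$.
\end{abstract}

\section{Introduction}

Let $A$ be a large positive semidefinite (PSD) matrix that is available only
through matrix-vector products. Given a matrix $\Pi$ with $m$ rows, one can compute
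\begin{equation}\label{eq:estimator}
T(A)=\tr(\Pi A\Pi^\top)
\end{equation}
with $m$ products. Independent random rows give the estimator of Girard and
Hutchinson~\cite{Gir,Hut}. When $A$ acts on $(\R^d)^{\otimes p}$, such rows are
expensive to generate. Kronecker products of short random vectors are cheap, but
Meyer and Avron~\cite{MA} showed that their variance can be exponential in $p$.
Khan, Pratap and Sharma~\cite{KPS} took $\Pi$ to be the Recursive TensorSketch of
Ahle et al.~\cite{AKK}, and obtained variance polynomial in $p$ from
$O(p(d+m)\log m)$ random bits.

We study the end point of this line of work, where no random bits are used. Some
structure is then needed, because a deterministic algorithm cannot see a matrix
that vanishes on its queries. We use the structure for which TensorSketch was
designed. Identify $\R^n\otimes\R^N$ with the $n\times N$ matrices, and let
\[
\mathcal C_r=\Bigl\{\sum_i x_ix_i^\top:\ x_i\in\R^n\otimes\R^N
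\text{ has rank at most } r\Bigr\}.
\]
The number of terms is unrestricted. In particular, $\mathcal C_1$ consists of all
sums of Kronecker products of two PSD matrices. Since
$T(\sum_ix_ix_i^\top)=\sum_i\|\Pi x_i\|^2$, the estimator has relative error at
most $\delta$ throughout $\mathcal C_r$ if and only if
\begin{equation}\label{eq:rip}
(1-\delta)\|X\|_F^2\le\|\Pi(X)\|^2\le(1+\delta)\|X\|_F^2
\qquad\text{whenever }\operatorname{rank}X\le r .
\end{equation}
This is the \emph{restricted isometry property} (RIP) of rank $r$ with constant
$\delta$. It was introduced by Recht, Fazel and Parrilo~\cite{RFP} and is the
standard hypothesis in low-rank matrix recovery. Random maps satisfy it, but the
proof is a union bound over exponentially many matrices and yields no efficient
deterministic construction.

\medskip
\noindent\textit{\textbf{Problem Statement}: Construct, in deterministic polynomial
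time, a map satisfying \eqref{eq:rip} whose number of rows is close to that of a
random map.}

\medskip
We solve this problem for wide matrices, and obtain a polynomial saving for square
ones.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following
property. For all integers $n\ge C$, $1\le r\le n$ and $N\ge n^C$, one can compute
in deterministic time $N^{O(1)}$ a linear map $\Pi:\R^{n\times N}\to\R^m$ with
\[
m\le rN\,n^{\varepsilon}
\]
that satisfies \eqref{eq:rip} with $\delta=n^{-\varepsilon/50}$. Up to one scaling
factor, its entries lie in $\{0,\pm1\}$.
\end{theorem}

\noindent\textbf{Our Contribution:}
\begin{itemize}
\item Theorem~\ref{thm:main} is optimal up to the factor $n^\varepsilon$ at every
rank. The resulting trace estimator is optimal up to the same factor among all
deterministic algorithms, including adaptive ones (Corollary~\ref{cor:trace}).
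\item For $d\times d$ matrices we obtain $rd^{2-c}$ rows
(Corollary~\ref{cor:square}). To our knowledge, no explicit restricted isometry
with $d^{2-\Omega(1)}$ rows was known even for rank one.
\item We obtain a deterministic Recursive TensorSketch that preserves the norm of
every tensor train of order $p$ and rank $r$. It has
$\exp(O(p^{\gamma}\log(2drp/\delta)))$ rows for an absolute constant $\gamma<1$
(Theorem~\ref{thm:recursive}).
\end{itemize}
The constant $C$ is very large and $c$ is very small, so these are asymptotic
results.

The proof starts from an asymmetry. Once the column space $V$ of $X$ is fixed,
\eqref{eq:rip} is a statement about the singular values of a single matrix, and
signs of bounded independence are enough to make it hold with high probability. We
use a separate small sketch for each seed, and feed every column of $X$ into many
of these sketches. For each $V$ a few of them fail. The main combinatorial step
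arranges that, for every $V$, each column is harmed by very few failures. The
damage done by one failure is governed by the worst-case norm of the small sketch,
which is initially far too large. We reduce it with the same arrangement,
\emph{adding} the outputs instead of concatenating them. This keeps the ratio of
rows to columns fixed and nearly takes the square root of the worst-case norm. A
constant number of rounds suffices.

\section{Related Work}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Construction & Rows & Deterministic & Guarantee\\
\midrule
Gaussian~\cite{CP} & $O(rN/\delta^2)$ & no & rank-$r$ RIP\\
Forbes--Shpilka~\cite{FS} & $O(rN)$ & yes & exact recovery only\\
Hurwitz--Radon~\cite{Sha} & $O(N+nN/\log N)$ & yes & rank-one RIP\\
Theorem~\ref{thm:main}, $N\ge n^{C(\varepsilon)}$ & $rNn^\varepsilon$ & yes
 & rank-$r$ RIP\\
Corollary~\ref{cor:square}, $n=N=d$ & $rd^{2-c}$ & yes & rank-$r$ RIP\\
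\bottomrule
\end{tabular}
\caption{Linear sketches of $n\times N$ matrices with $n\le N$. The identity has
$nN$ rows, and a rank-$r$ restricted isometry needs at least $rN$.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} lists the closest constructions. TensorSketch~\cite{PP}
and its recursive version~\cite{AKK} give guarantees for a fixed vector or
subspace, with high probability. Uniform guarantees are known for Gaussian maps on
low-rank matrices~\cite{RFP,CP}, for random Pauli measurements~\cite{Liu}, and for
random maps on tensor trains~\cite{RSS}. For matrices, RIP implies stable recovery
by nuclear norm minimization~\cite{RFP,CP}, and this applies to our maps. The
explicit measurements of Forbes and Shpilka~\cite{FS} allow exact algebraic
recovery, but do not come with a guarantee on norms.

For $r=1$ and $\delta=0$, condition \eqref{eq:rip} is Hurwitz's problem on
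composing sums of squares. The Hurwitz--Radon matrices solve it with $m=N$ when $N$
is a power of two and $n\le2\log_2N$; see~\cite{Sha}. Applying them to groups of
rows gives the entry in the table. Theorem~\ref{thm:main} is an approximate version
in which $N$ is polynomial in $n$ rather than exponential. Hrube\v{s}~\cite{Hru}
found composition formulas of subquadratic size over $\C$. They concern the form
$\sum z_i^2$, not the Euclidean norm.

In quantum information, rank-one RIP corresponds to approximate randomization in
operator norm~\cite{HLSW} and to subspaces of nearly maximally entangled
states~\cite{HLW}. Both were obtained by random choice. The explicit randomizing
maps of Ambainis and Smith~\cite{AS} achieve the weaker guarantee in trace norm.
For \emph{sparse vectors}, explicit RIP beyond the square-root barrier is due to
Bourgain et al.~\cite{BDFKK}, and K\"ummerle and Mixon~\cite{KM} recently reached
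sparsity $m^{2/3-o(1)}$. These results do not apply here, since a rank-one matrix
need not be sparse, and we do not use them.

Several ideas in the proof come from elsewhere. Placing small gadgets on the blocks
of an expander is Tanner's construction, used over the reals in~\cite{GLR}. Signs
of limited independence control spectral norms in~\cite{BL,MOP}. Our sampler uses
block-by-block extraction~\cite{NZ}, and seeds drawn from the source itself as
in~\cite{XZ}. Giving successive seeds rapidly decreasing lengths, so that later
ones can be handled by a union bound, is an idea from work on condensers for online
adversaries~\cite{CGR}.

\section{Background}

\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the
operator norm of a matrix. Sign vectors are multiplied coordinatewise. A
distribution on $\{\pm1\}^I$ is \emph{$k$-wise independent} if any $k$ or fewer
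coordinates are jointly uniform.

Fix $\eta=\varepsilon/40$ and assume that $n$ is sufficiently large. Constants may
depend on $\eta$, but never on $n$, on $r$, or on the signs and frames introduced
below. \emph{Polynomial size} means at most $n^{O(1)}$, and \emph{explicit} means
computable in deterministic time $n^{O(1)}$.

A \emph{sketch} with row set $R$ and column set $Q$ is a block matrix
$M=(M_q)_{q\in Q}$ with $M_q\in\R^{R\times n}$. It sends a matrix
$X\in\R^{n\times Q}$ with columns $X_q$ to $\sum_qM_qX_q$. A \emph{frame} is a
matrix $V\in\R^{n\times r}$ with orthonormal columns, and we write
\[
M[V]=(M_qV)_{q\in Q}.
\]
Every $X$ of rank at most $r$ has the form $X_q=Vg_q$ for some frame $V$ and some
vectors $g_q\in\R^r$. So $M$ satisfies \eqref{eq:rip} if and only if
$\|M[V]^\top M[V]-\mathrm{Id}\|\le\delta$ for every frame $V$.

\subsection{Signs of Bounded Independence}

For every $k$ there is an explicit map $\F_2^{O(k\log|I|)}\to\{\pm1\}^I$ whose
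output on a uniform input is $k$-wise independent; see~\cite{Vad}.

\begin{theorem}[Matrix Khintchine Inequality~\cite{LPP,Tro}]\label{thm:khin}
Let $H_i$ be matrices of size $d_1\times d_2$, and let $\xi_i$ be independent
uniform signs. Put $v^2=\max\{\|\sum H_iH_i^\top\|,\|\sum H_i^\top H_i\|\}$. Then
$\E\|\sum\xi_iH_i\|^{2k}\le(2k)^k(d_1+d_2)v^{2k}$ for every integer $k\ge1$.
\end{theorem}

\begin{definition}[Negligible Family]
A family of subsets of $\{\pm1\}^I$, depending on $n$, is \emph{negligible} if for
every constant $C$ there is a constant $k$ such that, for large $n$, every $k$-wise
independent distribution gives every member probability at most $n^{-C}$.
\end{definition}

\begin{lemma}\label{lem:neg}
Let $F$ range over a family of matrix-valued polynomials on $\{\pm1\}^I$ of
constant degree and polynomial dimensions. Suppose that
$\E\|F(\tau)\|^{2k}\le c_kn^\kappa$ for uniform $\tau$ and all $k\ge1$, where the
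constant $\kappa$ does not depend on $k$. Then the sets
$\{\tau:\|F(\tau)\|>n^\eta\}$ form a negligible family.
\end{lemma}

\begin{proof}
The function $\tr((F^\top F)^k)$ is a polynomial of degree $O(k)$. It is at least
$\|F\|^{2k}$, and at most $\|F\|^{2k}$ times the number of columns. Its mean is the
same under the uniform distribution and under any $O(k)$-wise independent one. By
Markov's inequality the probability in question is at most
$c_kn^{\kappa'-2k\eta}$, with $\kappa'$ independent of $k$.
\end{proof}

\subsection{Extractors and Condensers}

A distribution has \emph{min-entropy} at least $h$ if no outcome has probability
above $2^{-h}$. Closeness is measured in total variation distance, and seeds are
uniform and independent of the source.

\begin{theorem}[Extractor~\cite{GUV}]\label{thm:guv}
For all positive integers $\ell\ge2k$ and all $\zeta\in(0,1/2)$ there is a
polynomial-time map $\Ext:\F_2^\ell\times\F_2^{s}\to\F_2^k$ with
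$s=O(\log\ell+\log(1/\zeta))$ that sends every source of min-entropy at least $2k$
to a distribution $\zeta$-close to uniform.
\end{theorem}

It follows that, for any $S\subseteq\F_2^k$, fewer than $2^{2k}$ inputs $w$ satisfy
\begin{equation}\label{eq:sample}
\Pr_z[\Ext(w,z)\in S]>|S|/2^k+\zeta .
\end{equation}
Otherwise the uniform distribution on those inputs would contradict the theorem.

\begin{theorem}[Condenser with Constant Seed~\cite{Raz,Zuc}]\label{thm:cond}
For every constant $\lambda>0$ there are constants $t$ and $\rho>0$ such that, for
large $\ell$, there is a polynomial-time map $\F_2^\ell\times[t]\to\F_2^{\ell'}$
with $\rho\ell\le\ell'\le\ell$ that sends every source of min-entropy at least
$\lambda\ell$ to a distribution $\lambda$-close to one of min-entropy at least
$(1-\lambda)\ell'$.
\end{theorem}

\section{Trace Estimator using a Deterministic TensorSketch}

Definition~\ref{def:signed} describes the small sketches, and
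Lemma~\ref{lem:base} gives a first example. Lemma~\ref{lem:blocks} shows how to
arrange many copies of a sketch so that failures are spread out.
Lemma~\ref{lem:sqrt} uses this arrangement to reduce the worst-case norm.
Theorem~\ref{thm:main} follows by iterating that lemma and using the arrangement
once more.

\begin{definition}[Signed Sketch]\label{def:signed}
A \emph{signed sketch} is an explicit map $\sigma\mapsto M(\sigma)$ from
$\{\pm1\}^I$ to sketches with row set $R$ and column set $Q$. The sets $I,R,Q$ have
polynomial size, $|R|=r|Q|$, and the entries are polynomials of constant degree in
$\sigma$. We require the following for every frame $V$.
\begin{itemize}
\item[(S1)] For every $\sigma$, each $M_q(\sigma)$ has orthonormal columns, and
each row of $M(\sigma)[V]$ has norm $1$.
\item[(S2)] For uniform $\sigma$, we have $\E\,M(\sigma)^\top M(\sigma)=\mathrm{Id}$.
\item[(S3)] For uniform $\sigma$ and all $k\ge1$, we have
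$\E\|M(\sigma)[V]\|^{2k}\le c_kn^\kappa$, with $\kappa$ independent of $k$.
\end{itemize}
The \emph{peak} of $M$ is the maximum of $\|M(\sigma)[V]\|$ over all $\sigma$ and
all frames $V$.
\end{definition}

\begin{lemma}[Base Sketch]\label{lem:base}
There is a signed sketch with peak at most $n$.
\end{lemma}

\begin{proof}
Let $Q=\mathbb Z_n$, $R=\mathbb Z_n\times[r]$ and $I=R\times Q$. Let row $(u,j)$ of
$M_q(\sigma)$ be $r^{-1/2}\sigma_{u,j,q}\,e_{u+q}^\top$. The columns of $M_q$ are
unit vectors with disjoint supports. Each row of $M[V]$ has squared norm
$\|V\|_F^2/r=1$. This proves (S1), and shows that
$\|M[V]\|\le\|M[V]\|_F=\sqrt{nr}\le n$.

Different blocks $M_q$ use independent signs, which gives (S2). Different rows also
use independent signs, so $\E\,M[V]M[V]^\top=\mathrm{Id}$. As $M[V]$ is linear in
$\sigma$, Theorem~\ref{thm:khin} applies with $v=1$ and gives (S3).
\end{proof}

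\subsection{Blocks that Spread Out Failures}

Let $\Omega$ and $B$ be finite sets, and let $\pi_{a,u}$ be a permutation of $B$
for each $a\in[\Delta]$ and $u\in\Omega$. We call the members of $\Omega\times B$
\emph{elements}. The \emph{block} $(a,b)$ is the set
\[
\{(u,b')\in\Omega\times B:\ \pi_{a,u}(b')=b\}.
\]
It contains exactly one element for each $u$, so it is a copy of $\Omega$. For each
$a$, the blocks $(a,b)$ partition the elements.

\begin{lemma}[Block Lemma]\label{lem:blocks}
Let $\Omega$ and $I$ have polynomial size, let $\Delta\in[n^\eta,2n]$ be a power of
two, and let $\mathcal E$ be a negligible family of subsets of $\{\pm1\}^I$. There
are an explicit set $B$ of polynomial size, explicit permutations $\pi_{a,u}$, and
explicit labels $\tau_b\in\{\pm1\}^I$ for $b\in B$, with the following properties.
\begin{enumerate}
\item[(i)] Two distinct elements share at most one block.
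\item[(ii)] Fix $E\in\mathcal E$, and say that the block $(a,b)$ \emph{fails} if
$\tau_b\in E$. One can \emph{exempt} at most one element in each block so that each
element lies in at most $n^\eta$ failing blocks in which it is not exempt.
\end{enumerate}
\end{lemma}

The exempt elements depend on $E$ and appear only in the analysis. They will be
harmless because, by (S1), a single row or column of a sketch behaves well for all
signs.

The proof needs a sampler. Let $Y=Y_1\times\dots\times Y_t$ with $Y_j=\F_2^{k_j}$.
Call $S\subseteq Y$ \emph{thin} if, for every $j$ and every fixing of the other
coordinates, the fraction of $y_j\in Y_j$ that give a point of $S$ is at most
\[
\mu_j=\Bigl(\Delta^2\prod_{i>j}|Y_i|\Bigr)^{-1}.
\]
Translates of thin sets are thin. The next lemma is proved in
Appendix~\ref{app:sampler}.

\begin{lemma}[Sampler for Thin Sets]\label{lem:sampler}
For every constant $\theta\in(0,1)$ there is a constant $t$, depending only on
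$\eta$ and $\theta$, with the following property. Let $\Delta\in[n^\eta,2n]$ be a
power of two, let $Y$ be as above, and let $\ell=O(\log n)$ be a multiple of $t$
with $\ell/t\ge2\max_jk_j$. There are explicit maps $y_a:\F_2^\ell\to Y$ for
$a\in[\Delta]$ such that, for every thin $S$, at most $2^t|Y|^2\,2^{\theta\ell}$
strings $w$ satisfy
\[
|\{a:y_a(w)\in S\}|>n^\eta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
The sampler will handle all but a tiny set of elements. Linear independence will
show that the members of such a tiny set rarely meet one another.

\smallskip\noindent\textbf{Parameters.}
Put $\nu=\lceil\log_2(\Delta|\Omega|)\rceil$, and choose a constant $\kappa\ge1$
with $\nu\le\kappa\log_2n$. Let $\theta=\eta/(8\kappa)$ and take $t$ from
Lemma~\ref{lem:sampler}.

For $j=t,t-1,\dots,1$, choose a generator $\tau^{(j)}:Y_j\to\{\pm1\}^I$ as follows.
The number $\mu_j$ is already determined and is at least $n^{-O(1)}$. Pick a
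constant $k$ such that all $k$-wise independent distributions give every
$E\in\mathcal E$ probability at most $\mu_j$. Let $\tau^{(j)}$ be a $k$-wise
independent generator, so that $Y_j$ has polynomial size. Define
$\tau(y)=\prod_j\tau^{(j)}(y_j)$. Multiplication by a fixed sign vector preserves
$k$-wise independence. Hence $\tau^{-1}(E)$ is thin for every $E\in\mathcal E$.

Finally choose a constant multiple $J$ of $t$ so large that
$|Y|^3\le n^{\eta J/4}$ and that $\ell=4J\nu$ satisfies $\ell/t\ge2\max_jk_j$. This
is possible because $Y$ does not depend on $J$. Let $y_a$ be the maps from
Lemma~\ref{lem:sampler}.

\smallskip\noindent\textbf{Construction.}
Assign to each pair $(a,u)$ its own $\omega\in\F_{2^\nu}$, and regard
$h_{a,u}=(1,\omega,\dots,\omega^{4J-1})$ as a vector in $\F_2^\ell$. By the
Vandermonde determinant, any $4J$ of these vectors are linearly independent. Set
\[
B=Y\times\F_2^\ell,\qquad
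\pi_{a,u}(\beta,w)=(\beta+y_a(w),\ w+h_{a,u}),\qquad
\tau_{(\beta,w)}=\tau(\beta).
\]
Each $\pi_{a,u}$ is a permutation, since its value determines first $w$ and then
$\beta$.

If distinct elements $(u,\beta,w)$ and $(u',\beta',w')$ share a block of partition
$a$, then
\begin{equation}\label{eq:step}
u\ne u'\qquad\text{and}\qquad w'=w+h_{a,u}+h_{a,u'} .
\end{equation}
Two such values of $a$ would give a relation among four distinct vectors $h$. This
proves (i).

\smallskip\noindent\textbf{Good elements.}
Fix $E\in\mathcal E$. Call $w$ \emph{bad} if, for some $\beta\in Y$, more than
$n^\eta$ values of $a$ satisfy $\tau(\beta+y_a(w))\in E$. Apply
Lemma~\ref{lem:sampler} to each translate of $\tau^{-1}(E)$. Since
$2^{\theta\ell}\le n^{\eta J/2}$, the number of bad strings is at most
\begin{equation}\label{eq:few}
2^t|Y|^3\,2^{\theta\ell}\le2^tn^{3\eta J/4}.
\end{equation}
Call an element $(u,\beta,w)$ bad if $w$ is bad. Every other element lies in at
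most $n^\eta$ failing blocks, and needs no exemption.

\smallskip\noindent\textbf{Bad elements.}
We claim that every nonempty set $Z$ of bad elements has a member that shares at
most $n^\eta$ of its blocks with other members of $Z$.

Suppose not. For each member of $Z$ and each block that it shares, fix a partner
from $Z$ in that block. Start at a fixed member $(u_0,\beta_0,w_0)$ and move to a
partner $J$ times, using distinct partitions $a_1,\dots,a_J$. There are at least
$(n^\eta/2)^J$ possible sequences. They give at least $(n^\eta/2)^J/J!$ different
sets $\{a_1,\dots,a_J\}$. By \eqref{eq:step}, the walk ends at the bad string
\[
w_0+\sum_{i=1}^J\bigl(h_{a_i,u_{i-1}}+h_{a_i,u_i}\bigr).
\]
The $2J$ vectors in this sum are distinct. Since any $4J$ of the vectors $h$ are
independent, the sum determines them, and so it determines the set
$\{a_1,\dots,a_J\}$. There are therefore at least $(n^\eta/2)^J/J!$ bad strings.
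This contradicts \eqref{eq:few} for large $n$ and proves the claim.

Now remove the bad elements one at a time. At each step choose one that shares at
most $n^\eta$ blocks with those that remain. In each block, exempt the bad element
that is removed last, if there is one. A bad element is non-exempt in a block only
if it shares that block with an element removed later. This happens in at most
$n^\eta$ blocks, which proves (ii).
\end{proof}

\subsection{Reducing the Peak}

\begin{lemma}[Square-Root Step]\label{lem:sqrt}
Let $\gamma\in[\eta,1]$ be a constant. If there is a signed sketch with peak at
most $n^\gamma$, then there is one with peak at most $n^{\gamma/2+2\eta}$.
\end{lemma}

\begin{proof}
Let $M$ be the given sketch. By (S3) and Lemma~\ref{lem:neg}, the sets
\[
E_{\sigma,V}=\{\tau:\ \|M(\sigma\tau)[V]\|>n^\eta\},
\]
taken over all $\sigma$ and all frames $V$, form a negligible family. Apply
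Lemma~\ref{lem:blocks} to this family, with $\Omega$ the disjoint union of $R$ and
$Q$, and with $n^\gamma\le\Delta<2n^\gamma$.

The new sketch has row set $R\times B$ and column set $Q\times B$. Every block
contains one copy of $R$ and one copy of $Q$. Let $T_a(\sigma)$ be the sketch that
equals $M(\sigma\tau_b)$ on the rows and columns of block $(a,b)$, for each $b$,
and is zero elsewhere. Up to reordering, $T_a$ is block diagonal. With new signs
$\xi\in\{\pm1\}^\Delta$, define
\[
M'(\sigma,\xi)=\frac1{\sqrt\Delta}\sum_{a=1}^\Delta\xi_aT_a(\sigma).
\]
This map is explicit, its degree is at most one more than that of $M$, and
$|R\times B|=r|Q\times B|$.

\smallskip\noindent\textbf{Properties (S1)--(S3).}
By Lemma~\ref{lem:blocks}(i), a row element and a column element are joined in at
most one $T_a$. So the $\Delta$ contributions to a given row have disjoint
supports, and the $\Delta$ contributions to a given column element occupy disjoint
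sets of rows. Each contribution satisfies (S1). The factor $\Delta^{-1/2}$ then
gives (S1) for $M'$.

Averaging over $\xi$ gives $\E M'^\top M'=\Delta^{-1}\sum_a\E\,T_a^\top T_a$. This
is the identity because each $\sigma\tau_b$ is uniform, so (S2) holds.

For (S3), apply Theorem~\ref{thm:khin} to $\xi$ with $\sigma$ fixed. Here
$v\le\max_b\|M(\sigma\tau_b)[V]\|$, and so
\[
\E\|M'[V]\|^{2k}\le(2k)^k\cdot2|R||B|\sum_{b\in B}\E\|M(\sigma\tau_b)[V]\|^{2k}
\le2(2k)^kc_k\,|R||B|^2n^\kappa .
\]
The power of $n$ on the right does not depend on $k$.

\smallskip\noindent\textbf{Peak.}
Fix $\sigma$, $\xi$ and $V$, and apply Lemma~\ref{lem:blocks}(ii) to
$E_{\sigma,V}$. Write $T_a[V]=G_a+H_a$, where $H_a$ keeps the entries of failing
blocks whose row and column elements are both non-exempt.

On a block that does not fail, $G_a$ has norm at most $n^\eta$. On a failing block,
it is zero, or a single row of $M(\sigma\tau_b)[V]$, or a single matrix
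$M_q(\sigma\tau_b)V$. By (S1) its norm there is at most $1$. Hence
$\|G_a\|\le n^\eta$.

Let $f$ and $g$ be unit vectors on the row and column sides. For a failing block
$P$, let $f_P$ and $g_P$ be their restrictions to the non-exempt elements of $P$.
By (ii), both $\sum_P\|f_P\|^2$ and $\sum_P\|g_P\|^2$ are at most $n^\eta$. On $P$,
the matrix $H_a$ is a submatrix of $M(\sigma\tau_b)[V]$, so it has norm at most
$n^\gamma$. The Cauchy--Schwarz inequality gives
\[
\sum_a|f^\top H_ag|\le n^\gamma\sum_P\|f_P\|\,\|g_P\|\le n^{\gamma+\eta}.
\]
Therefore
\[
\|M'[V]\|\le\sqrt\Delta\,n^\eta+\frac{n^{\gamma+\eta}}{\sqrt\Delta}
\le3n^{\gamma/2+\eta}\le n^{\gamma/2+2\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} via Composition}

\begin{proof}
Start with Lemma~\ref{lem:base} and apply Lemma~\ref{lem:sqrt}
$s=\lceil\log_2(1/\eta)\rceil$ times. After $i$ rounds the exponent is
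$4\eta+2^{-i}(1-4\eta)$, which lies in $[\eta,1]$. As $s$ is constant, we obtain a
signed sketch $M$ of polynomial size with peak at most $n^{5\eta}$. It remains to
turn this upper bound into a two-sided one.

\smallskip\noindent\textbf{An isometry for most signs.}
Let $L=\lceil n^{24\eta}\rceil$. For $\tau=(\sigma_1,\dots,\sigma_L)$, let
$\widetilde M(\tau)$ be the vertical concatenation of
$M(\sigma_1),\dots,M(\sigma_L)$, divided by $\sqrt L$. Each $\widetilde M_q$ has
orthonormal columns, and $\|\widetilde M[V]\|\le n^{5\eta}$ for all $\tau$ and $V$.
Moreover,
\[
\widetilde M[V]^\top\widetilde M[V]-\mathrm{Id}=\frac1L\sum_{i=1}^LW_i,\qquad
W_i=M(\sigma_i)[V]^\top M(\sigma_i)[V]-\mathrm{Id}.
\]
For uniform $\tau$ the $W_i$ are independent. They have mean zero by (S2), and norm
at most $n^{10\eta}$. Symmetrization and Theorem~\ref{thm:khin} give
\[
\E\Bigl\|\frac{n^{2\eta}}L\sum_iW_i\Bigr\|^{2k}
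\le4^k(2k)^k\cdot2r|Q|\Bigl(\frac{n^{24\eta}}L\Bigr)^{k}\le2(8k)^k\,r|Q| .
\]
By Lemma~\ref{lem:neg}, the sets
\[
E_V=\bigl\{\tau:\ \|\widetilde M(\tau)[V]^\top\widetilde M(\tau)[V]-\mathrm{Id}\|
>n^{-\eta}\bigr\}
\]
form a negligible family.

\smallskip\noindent\textbf{An isometry for all frames.}
Apply Lemma~\ref{lem:blocks} to this family with $\Omega=Q$ and
$n^{13\eta}\le\Delta<2n^{13\eta}$. Let $T_a$ apply $\widetilde M(\tau_b)$ to the
columns of block $(a,b)$, using separate rows for each $b$. Let $\Pi_0$ be the
vertical concatenation of $T_1,\dots,T_\Delta$, divided by $\sqrt\Delta$. This is
an explicit sketch with column set $Q\times B$, and it involves no random choices.

Fix a frame $V$ and a unit vector $g\in(\R^r)^{Q\times B}$, and apply
Lemma~\ref{lem:blocks}(ii) to $E_V$. Let $g^a$ be the restriction of $g$ to the
elements whose block in partition $a$ fails and that are not exempt in it. Then
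$\sum_a\|g^a\|^2\le n^\eta$. Consequently
\begin{equation}\label{eq:badpart}
\frac1\Delta\sum_a\|T_a[V]g^a\|^2\le\frac{n^{11\eta}}\Delta\le n^{-2\eta},
\qquad
1-n^{-12\eta}\le\frac1\Delta\sum_a\|g-g^a\|^2\le1 .
\end{equation}
On a failing block, $g-g^a$ is supported on at most one element, and $T_a[V]$
preserves its norm exactly. On any other block, squared norms are preserved up to a
factor $1\pm n^{-\eta}$. Thus
\begin{equation}\label{eq:goodpart}
\bigl|\,\|T_a[V](g-g^a)\|^2-\|g-g^a\|^2\bigr|\le n^{-\eta}\|g-g^a\|^2 .
\end{equation}
By \eqref{eq:badpart}, \eqref{eq:goodpart} and the triangle inequality,
\[
\sqrt{(1-n^{-\eta})(1-n^{-12\eta})}-n^{-\eta}
\le\|\Pi_0[V]g\|\le\sqrt{1+n^{-\eta}}+n^{-\eta}.
\]
So $\Pi_0$ satisfies \eqref{eq:rip} with constant
$4n^{-\eta}\le n^{-\varepsilon/50}$.

\smallskip\noindent\textbf{Size.}
Put $N_0=|Q||B|$ and choose $C$ so that $N_0\le n^C$. The sketch $\Pi_0$ has
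$rL\Delta N_0\le4rN_0n^{37\eta}$ rows. For $N\ge n^C$, split the columns of $X$
into $\lceil N/N_0\rceil$ groups, pad the last group with zeros, and apply $\Pi_0$
to each group. Each group has rank at most $r$ and squared norms add, so
\eqref{eq:rip} still holds. The number of rows is at most
$8rNn^{37\eta}\le rNn^\varepsilon$.

At every stage the summands had disjoint supports and a common scaling factor. So
all nonzero entries have the same absolute value.
\end{proof}

\begin{corollary}[Deterministic Trace Estimation]\label{cor:trace}
In the setting of Theorem~\ref{thm:main}, the estimator \eqref{eq:estimator} uses
at most $rNn^\varepsilon$ explicit queries and satisfies
$|T(A)-\tr A|\le n^{-\varepsilon/50}\tr A$ for every $A\in\mathcal C_r$. Every
deterministic algorithm with relative error less than $1$ on $\mathcal C_r$ needs
at least $rN$ matrix-vector queries.
\end{corollary}

\begin{proof}
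The upper bound follows by summing \eqref{eq:rip}. For the lower bound, run the
algorithm on $A=0$. The matrices supported on the first $r$ rows form a space of
dimension $rN$. If fewer than $rN$ queries are made, some nonzero $x$ in this space
is orthogonal to all of them. The algorithm then receives the same answers on
$xx^\top\in\mathcal C_r$ as on $0$.
\end{proof}

\begin{remark}[Complex Vectors and Entangled Subspaces]
The real and imaginary parts of a complex rank-one matrix have rank at most two. So
Theorem~\ref{thm:main} with $r=2$ gives matrices
$\Pi_1,\dots,\Pi_n\in\R^{m\times N}$, with $m\le2Nn^\varepsilon$, such that
$\|\sum_ix_i\Pi_iy\|^2=(1\pm\delta)\|x\|^2\|y\|^2$ for all complex $x$ and $y$. The
vectors $\sum_ie_i\otimes\Pi_iy$ therefore form an explicit subspace of
$\C^n\otimes\C^m$ of dimension at least $m/(2n^\varepsilon)$. For large $n$, all
$n$ squared Schmidt coefficients of each of its unit vectors lie in
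$(1\pm3\delta)/n$. No such subspace has dimension above $m$, since it would contain
a nonzero vector orthogonal to $e_1\otimes\C^m$.
\end{remark}

\section{Trace Estimator using a Deterministic Recursive TensorSketch}

Corollary~\ref{cor:square} treats square matrices. Theorem~\ref{thm:recursive}
places the resulting map at the nodes of the binary tree of~\cite{AKK}.

\begin{corollary}[Square Matrices]\label{cor:square}
There is an absolute constant $c\in(0,1)$ such that, for all large $d$ and all
$r\ge1$, one can compute in deterministic time $d^{O(1)}$ a map on $\R^{d\times d}$
with at most $rd^{2-c}$ rows that satisfies \eqref{eq:rip} with $\delta=d^{-c}$.
\end{corollary}

\begin{proof}
Take $C\ge1$ from Theorem~\ref{thm:main} with $\varepsilon=1/2$. Put
$n=\lfloor d^{1/C}\rfloor$ and $c=1/(200C)$. If $r>n$, use the identity. Otherwise
split the rows of $X$ into $\lceil d/n\rceil$ groups of $n$, padding with zeros,
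and apply the theorem to each group with $N=d$. This uses at most
$2rd^2n^{-1/2}\le rd^{2-c}$ rows and has constant $n^{-1/100}\le d^{-c}$.
\end{proof}

A tensor has \emph{tensor-train rank} at most $r$ if, for each $j$, it has rank at
most $r$ as a matrix whose rows are indexed by its first $j$ modes.

\begin{theorem}[Deterministic Recursive TensorSketch]\label{thm:recursive}
There is an absolute constant $\gamma<1$ with the following property. For all
$d,r\ge1$, every power of two $p$ and every $\delta\in(0,1)$, there is a map
$\Pi^p:(\R^d)^{\otimes p}\to\R^m$ with
\[
m\le(2drp/\delta)^{O(p^\gamma)}
\]
such that $\|\Pi^px\|^2=(1\pm\delta)\|x\|^2$ for every $x$ of tensor-train rank at
most $r$. It is a binary tree of maps that can be computed in deterministic time
$m^{O(1)}$. Consequently $\tr(\Pi^pA(\Pi^p)^\top)=(1\pm\delta)\tr A$ whenever $A$
is a sum of matrices $xx^\top$ with such $x$.
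\end{theorem}

\begin{proof}
Let $d_0=\lceil(2drp/\delta)^{C'}\rceil$. Choose the absolute constant $C'$ so that
$d_0\ge d$, $r\le d_0^{c/2}$, $d_0^{-c}\le\delta/(2p)$, and
Corollary~\ref{cor:square} applies from dimension $d_0$ on. Pad each mode to
dimension $d_0$, and put $d_{i+1}=\lfloor d_i^{2-c/2}\rfloor\ge d_i$. At level $i$,
merge adjacent pairs of modes using the map of Corollary~\ref{cor:square}, padded
to have $d_{i+1}$ rows. After $\log_2p$ levels the dimension is at most
$d_0^{p^\gamma}$, where $\gamma=\log_2(2-c/2)$.

Perform the $p-1$ merges one at a time. A merge acts on one side of each remaining
cut, so the tensor-train rank stays at most $r$. Before a merge, fix the indices of
all other modes. The resulting matrix is a submatrix of the unfolding between the
two merged modes, so it has rank at most $r$. Summing \eqref{eq:rip} over the fixed
indices shows that the merge multiplies the squared norm by $1\pm\delta/(2p)$. The
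product of these factors lies in $[1-\delta,1+\delta]$.
\end{proof}

\section{Conclusion}

For wide matrices, explicit low-rank restricted isometries can match random ones up
to a factor $n^\varepsilon$. This gives a deterministic trace estimator with almost
optimal query complexity on $\mathcal C_r$.

The square case is not settled. We reach $rd^{2-c}$ rows, while random maps need
only $O(rd)$. The loss comes from enumerating seeds along the long side of the
matrix in each round. An explicit map with $O(rd/\delta^2)$ rows would close this
gap. It is also open whether the factor $n^\varepsilon$ can be replaced by a
constant, for constant $\delta$, while $N$ stays polynomial in $n$.

\appendix
\section{Analysis of the Sampler}\label{app:sampler}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
We cut $w$ into $t$ pieces and extract one coordinate of $y_a(w)$ from each piece.
A typical piece rules out almost all seeds of its extractor. The seeds are the
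outputs of a condenser applied to $a$, so very few $a$ survive many typical pieces.

\smallskip\noindent\textbf{Seeds.}
Let $\alpha\in(0,1/4]$ be a small absolute constant, fixed below. Apply
Theorem~\ref{thm:cond} with $\lambda=\frac12\min\{\eta,\theta,\alpha\}$ to strings
of length $\log_2\Delta$. This gives $t$ and maps
$z_1,\dots,z_t:[\Delta]\to[K]$, where $K$ is a power of two and
$\Delta^\rho\le K\le\Delta$. For any sets $Z_j\subseteq[K]$ with
$|Z_j|\le K^{1-\alpha}$, we claim that
\begin{equation}\label{eq:list}
\bigl|\{a:\ z_j(a)\in Z_j\text{ for at least }\theta t\text{ indices }j\}\bigr|
\le n^\eta .
\end{equation}
Suppose not, and let $a$ be uniform on this set. Since $n^\eta\ge\Delta^\lambda$,
the condenser applies to $a$. For uniform $j$, the value $z_j(a)$ lies in
$\bigcup_iZ_i$ with probability at least $\theta$. By the condenser's guarantee,
this probability is at most
\[
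\theta/2+tK^{1-\alpha}K^{-(1-\alpha/2)}<\theta
\]
for large $n$. This contradiction proves \eqref{eq:list}.

\smallskip\noindent\textbf{Construction.}
Take $\Ext_j:\F_2^{\ell/t}\times[K]\to Y_j$ from Theorem~\ref{thm:guv} with error
$\zeta=K^{-2\alpha}$. The required seed length is $O(\log\ell+\alpha\log K)$, with
an absolute implied constant. Since $\ell=O(\log n)$ and $K\ge n^{\rho\eta}$, this
is at most $\log_2K$ when $\alpha$ is small and $n$ is large. Extra seed bits are
ignored. For $w=(w_1,\dots,w_t)$, define
\[
y_a(w)=\bigl(\Ext_1(w_1,z_1(a)),\dots,\Ext_t(w_t,z_t(a))\bigr).
\]

\smallskip\noindent\textbf{Typical pieces.}
Fix a thin set $S$. Let $S_j$ be the set of $y\in Y_j$ for which there are
$a\in[\Delta]$ and $y'\in\prod_{i>j}Y_i$ with
\[
\bigl(y_a(w)_1,\dots,y_a(w)_{j-1},\ y,\ y'\bigr)\in S .
\]
This set depends on $w$ only through $w_1,\dots,w_{j-1}$. By thinness and a union
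bound over $a$ and $y'$, its density in $Y_j$ is at most
\[
\Delta\Bigl(\prod_{i>j}|Y_i|\Bigr)\mu_j=\frac1\Delta\le K^{-2\alpha}.
\]
Put $Z_j=\{z:\Ext_j(w_j,z)\in S_j\}$, and call $j$ \emph{typical} for $w$ if
$|Z_j|\le K^{1-\alpha}$. For large $n$ we have $2K^{-2\alpha}\le K^{-\alpha}$. So by
\eqref{eq:sample}, once $w_1,\dots,w_{j-1}$ are fixed, at most $|Y_j|^2$ values of
$w_j$ make $j$ atypical.

\smallskip\noindent\textbf{Counting.}
If $y_a(w)\in S$, then $z_j(a)\in Z_j$ for every $j$. Suppose that $w$ has at least
$\theta t$ typical indices. Apply \eqref{eq:list} with the atypical $Z_j$ replaced
by the empty set. It shows that $y_a(w)\in S$ for at most $n^\eta$ values of $a$.

It remains to count the strings with fewer than $\theta t$ typical indices. There
are at most $2^t$ choices for the set of typical indices. Given this set, choose
$w_1,\dots,w_t$ in order. A typical index allows at most $2^{\ell/t}$ choices, and
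an atypical index $j$ allows at most $|Y_j|^2$. The total is at most
$2^t\,2^{\theta\ell}|Y|^2$.
\end{proof}

\end{document}
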